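# Exact Gibbs Sampling for Precision Factor Analysis, and What the Existing Sampler Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Precision factor analysis models a Gaussian precision matrix of order $d$ as a diagonal matrix plus a matrix of rank $q$. Its appeal rests on a fast latent variable algorithm that is presented, and used, as a Gibbs sampler. We ask what distribution this algorithm samples. Under the priors proposed for it, the answer is never the posterior. With $n$ observations from the model, one update of the loadings has average total variation error $O(\sqrt{qd^2/n})$ for every conditionally Gaussian prior, and the threshold $qd^2\asymp n$ is sharp. For a ridge prior worth $\kappa n$ observations and weak signals, the stationary law is asymptotically the fractional posterior with exponent $2/(2+\kappa)$. When $d\gg n$, a single iteration can carry the posterior to an asymptotically singular law. We also construct an exact sampler. It appends $q$ simulated rows to the data, keeps all the original conjugate updates, and has the same order of cost. No augmentation of this form can use fewer rows.

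**Key Words:** Data augmentation, Fractional posteriors, Gaussian graphical models, Markov chain Monte Carlo, Shrinkage priors, Wishart distribution

**Short/Running Title:** Exact Precision Factor Sampling

## 1 Introduction

The conditional independence graph of a Gaussian vector $y\sim\mathrm N_d(0,\Omega^{-1})$ is the pattern of nonzero entries of $\Omega$. Bayesian inference attaches probabilities to the edges of this graph, provided that the posterior of $\Omega$ can be sampled. For large $d$, sampling is the main obstacle.

Chandra, Müller and Sarkar (2021), henceforth CMS, proposed the model $\Omega=\Lambda\Lambda^\top+\Delta$, with $\Lambda$ of order $d\times q$ and $\Delta$ diagonal. They gave an algorithm that reduces each iteration to a linear regression on latent variables. In this article, we study the law of its output, and we give a different set of latent variables that makes the same regression exact.

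**Existing Samplers and Related Work:** Column-wise Gibbs samplers for shrinkage priors on $\Omega$ (Wang, 2012; Li et al., 2019) factorize matrices of order about $d$. The CMS algorithm factorizes only a matrix of order $q$, by adapting a construction of Bhattacharya et al. (2016). Dunson (2026) uses its latent variable representation within a vector autoregression. We know of no earlier analysis of its stationary law, and of no exact conjugate augmentation for this model.

Errors in other widely used samplers have been found and repaired (Jiao and van Dyk, 2015; Carriero et al., 2022). The closest case is Gruber et al. (2025), who corrected the order of the hyperparameter updates for the Dirichlet–Laplace (DL) prior of Bhattacharya et al. (2015), which CMS use. The problem treated here lies in the likelihood step and remains after that correction. Liu et al. (2014) studied the stationary laws of iterative imputation schemes whose conditionals need not be compatible.

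**Our Proposed Augmentation:** The likelihood contains a positive power of a determinant. We write this power as a moment of the determinant of a Gaussian matrix. The moment formula is classical (Wilks, 1932), and the construction can be viewed as completing a Schur complement to a Wishart matrix (Muirhead, 1982, Theorem 3.2.10). It is related in spirit to imputing rejected proposals in selection models (Rao et al., 2016). Its analogue in optimization is the variational formula for a log determinant used by Christensen et al. (2008).

**Our Key Contributions:** We give (a) an exact conjugate Gibbs sampler with the fewest possible added rows, (b) a proof that the CMS algorithm does not preserve the posterior, (c) a bound on its one-step error that is uniform over priors and has a sharp threshold, (d) an identification of its stationary law as a fractional posterior under ridge shrinkage, and (e) a proof that it can break down when $d\gg n$.

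**Outline of the Article:** Section 2.1 recalls the CMS algorithm. Sections 2.2 and 2.3 give the exact representation and sampler. Section 2.4 describes the law of the CMS algorithm. Section 3 concludes. The longer proofs are in the supplementary materials.

## 2 Sampling in Gaussian Precision Factor Models

Let $Y$ be the $n\times d$ data matrix, with columns $y^{(j)}$ and independent rows $y_i\sim\mathrm N_d(0,\Omega^{-1})$, where
$$\Omega=\Lambda\Lambda^\top+\Delta,\qquad \Delta=\operatorname{diag}(\delta_1^2,\dots,\delta_d^2),\qquad 1\le q\le d.$$
Throughout, the loadings are independent $\lambda_{jh}\sim\mathrm N(0,\sigma_{jh}^2)$ given $\Delta$ and positive scales $\sigma=(\sigma_{jh})$. The parameters $\sigma$ and $\Delta$ have independent proper priors, which may be point masses. CMS take a DL prior for $\Lambda$ and a Dirichlet process (DP) prior with gamma base measure for the $\delta_j^2$.

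### 2.1 The Existing Algorithm

Put $P=I_q+\Lambda^\top\Delta^{-1}\Lambda$ and $B=\Delta^{-1}\Lambda P^{-1}$. The CMS algorithm uses two factorizations of one Gaussian density:
$$f(u,v)=\mathrm N_d(v;0,\Delta^{-1})\,\mathrm N_q(u;\Lambda^\top v,I_q)=\mathrm N_q(u;0,P)\,\mathrm N_d(v;Bu,\Omega^{-1}).\tag{1}$$

**Step 1.** Draw an $n\times q$ matrix $U$ with independent $\mathrm N_q(0,P)$ rows, and set $V=Y+UB^\top$.

**Step 2.** For $j=1,\dots,d$ in turn, draw the entries of row $j$ of $\Lambda$ independently as
$$\lambda_{jh}\sim\mathrm N\Big\{a_{jh}^{-1}\,v^{(j)\top}\Big(u^{(h)}-\sum_{l\ne j}v^{(l)}\lambda_{lh}\Big),\ a_{jh}^{-1}\Big\},\qquad a_{jh}=\|v^{(j)}\|^2+\sigma_{jh}^{-2}.$$

**Step 3.** Update $\Delta$, treating the rows of $V$ as a sample from $\mathrm N_d(0,\Delta^{-1})$.

**Step 4.** Update the hyperparameters given $(\Lambda,\Delta)$.

We take Steps 3 and 4 to be valid updates for the stated conditional laws. We write $\Lambda'$ for the output of Step 2.

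CMS justify Step 2 by identifying the law of $\Lambda$ given $(U,V)$ with its law given $(Y,U,V,\Delta)$. These laws differ, because the map $(U,V)\mapsto Y=V-UB^\top$ depends on the parameter. For $n\ge q$, the triple $(Y,U,V)$ even determines $B$.

### 2.2 An Exact Latent Variable Representation

By (1), each $y_i$ is distributed as $v$ given $u=0$. We therefore pair the observations with zero responses and add rows to account for the conditioning.

**Theorem 1.** *Let $R$ and $X$ be matrices of orders $q\times q$ and $q\times d$, with rows $r_h$ and $x_h$. There is a constant $c_{n,q}$ such that, for all $Y$, $\Lambda$ and $\Delta$,*
$$\prod_{i=1}^n\mathrm N_d(y_i;0,\Omega^{-1})=c_{n,q}\prod_{i=1}^nf(0,y_i)\int\prod_{h=1}^qf(r_h,x_h)\,|\det R|^n\,dR\,dX.\tag{2}$$
*No such identity holds with fewer than $q$ pairs $(r_h,x_h)$, whatever parameter-free $\sigma$-finite measure replaces $|\det R|^n\,dR\,dX$.*

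*Proof.* By (1), $\mathrm N_d(y;0,\Omega^{-1})=(2\pi)^{q/2}|P|^{1/2}f(0,y)$. Integrating out $X$ in (2) leaves $\mathbb E|\det R|^n$ with $R=ZP^{1/2}$ and $Z$ standard Gaussian. This is a constant multiple of $|P|^{n/2}$, which proves (2).

Suppose that $m<q$ pairs suffice. Set $\Delta=I$ and let $\Lambda$ vanish outside its top $q\times q$ block $\Lambda_1$. Then $|I+\Lambda_1^\top\Lambda_1|^{n/2}$ is a mixture of smooth positive functions of $X_1\Lambda_1$, with $X_1$ of order $m\times q$.

The operator $\det(\partial/\partial\Lambda_1)$ annihilates each of these functions, since $X_1$ has rank less than $q$. By Fubini's theorem it annihilates the mixture in the sense of distributions. It then annihilates the locally uniform limit
$$\lim_{t\to\infty}t^{-nq}|I+t^2\Lambda_1^\top\Lambda_1|^{n/2}=|\det\Lambda_1|^n.$$
On $\{\det\Lambda_1>0\}$ this contradicts Cayley's identity $\det(\partial/\partial\Lambda_1)(\det\Lambda_1)^n=n(n+1)\cdots(n+q-1)(\det\Lambda_1)^{n-1}$ (Caracciolo et al., 2013). ∎

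### 2.3 Posterior Computation

Only the first step of the algorithm changes.

**Step 1\*.** Let $R$ be upper triangular with $R^\top R\sim\mathrm{Wishart}_q(n+q,P)$. For $h=1,\dots,q$, independently draw $\tilde v_h\sim\mathrm N_d(0,\Delta^{-1})$ and $\varepsilon_h\sim\mathrm N_q(0,I_q)$. Set
$$x_h=\tilde v_h+B(r_h-\Lambda^\top\tilde v_h-\varepsilon_h),\qquad U=\begin{pmatrix}0\\R\end{pmatrix},\qquad V=\begin{pmatrix}Y\\X\end{pmatrix}.$$

Steps 2–4 are then run on these $n+q$ rows. In particular, $n+q$ replaces $n$ in Step 3.

**Corollary 1.** *For all $n$, $d$ and $q$, Steps 1\*, 2, 3 and 4 leave the posterior invariant.*

*Proof.* Multiply (2) by the prior and remove the integral sign. This gives a joint law whose parameter marginal is the posterior. Given $(R,X)$, the parameters have the complete-data posterior for the $n+q$ rows of $(U,V)$, which Steps 2–4 preserve.

Given the parameters, $R^\top R$ has the $\mathrm{Wishart}_q(q,P)$ density tilted by $|R^\top R|^{n/2}$, which is $\mathrm{Wishart}_q(n+q,P)$. Also $X=RB^\top+Y^*$, where $Y^*$ is independent of $R$ and has independent $\mathrm N_d(0,\Omega^{-1})$ rows. By (1), Step 1\* generates such a $Y^*$; this is the method of Bhattacharya et al. (2016).

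Steps 2–4 use $(R,X)$ only through $(X^\top X,X^\top R)$. By rotation invariance of $Y^*$, the law of this pair does not depend on which square root $R$ is used. ∎

**Remark 1.** Step 1\* takes $O(dq^2)$ operations. With running residuals, Steps 1\* and 2 together take $O(ndq+dq^2)$, as do Steps 1 and 2. There are no tuning parameters or rejections, and $d>n$ is allowed.

### 2.4 The Law of the Existing Algorithm

**Preliminaries and Notation:** From here on, the algorithm is that of CMS. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. We write $\mathrm{TV}$ and $\mathcal W_2$ for the total variation and quadratic Wasserstein distances, the latter in Frobenius norm. The standard normal distribution function is $\Phi$, and $\ell=\log(2d)$.

Our first result covers the priors of CMS, and also the horseshoe.

**Theorem 2.** *Let the prior of $\sigma$ have full support in $(0,\infty)^{dq}$. Let $Y$ be any data matrix with no zero column for which the posterior is proper. If the algorithm is started from the posterior, then $\Lambda'$ does not have the posterior law of $\Lambda$. In particular, the posterior is not stationary.*

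To measure the error, we use the *averaged experiment*. We draw the parameters from the prior, draw $Y$ from the model, and apply Steps 1 and 2. Given $Y$, the starting point is an exact posterior draw. Define
$$\mathcal E=\mathrm{TV}\{\operatorname{Law}(\Lambda',\Delta,\sigma,Y),\ \operatorname{Law}(\Lambda,\Delta,\sigma,Y)\}.$$
This is the average distance by which the update moves the posterior. It would be zero for a valid sampler.

**Theorem 3.** *There is an absolute constant $C$ such that $\mathcal E\le C\sqrt{qd^2/n}$ for all $n,d,q$ and all priors on $\sigma$ and $\Delta$.*

**Assumptions for the Stationary Law:** Let $n\to\infty$, let $W=Y^\top Y/n-I_d$, and treat the data as fixed. We assume the following.

* **(C1)** $\Delta=I_d$ is known and $\sigma_{jh}^2=1/(\kappa n)$ for a fixed $\kappa>0$.
* **(C2)** $q\ell^2=o(d)$ and $q^2d\ell^6=o(n)$.
* **(C3)** $\|W\|_2=O(\sqrt{d/n})$ and $n\|W\|_F^2/d^2\to1$.

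For standard Gaussian data, (C3) holds in probability by the usual Wishart bounds. It remains true when the true loadings satisfy $\|\Lambda_0\|_2^2=O(\sqrt{d/n})$. Indeed, the covariance matrix then changes by $O(\sqrt{d/n})$ in spectral norm and by $O(\sqrt{qd/n})=o(d/\sqrt n)$ in Frobenius norm. This includes loadings drawn from the prior.

Let $\pi_\beta\propto\text{prior}\times\text{likelihood}^\beta$ be the fractional posterior (Bhattacharya et al., 2019). Thus $\pi_0$ is the prior and $\pi_1$ is the posterior. Let $\mu_t$ be the law of $\Lambda$ after $t$ iterations started from $\pi_1$.

**Theorem 4.** *Assume (C1)–(C3). For large $n$ the algorithm has a unique stationary law $\mu_\infty$. Fix $t\in\{1,2,\dots,\infty\}$ and put*
$$\alpha_t=\frac{2+\kappa(1+\kappa)^{-2t}}{2+\kappa},\qquad\text{so that}\qquad\alpha_\infty=\frac2{2+\kappa}.$$

*(a) The law $\mu_t$ is asymptotically the fractional posterior with exponent $\alpha_t$:*
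$$\mathcal W_2(\mu_t,\pi_{\alpha_t})=o\{\mathcal W_2(\pi_1,\pi_{\alpha_t})\}.$$

*(b) The estimate of $\Omega$ moves only the fraction $\alpha_t$ of the way from the prior mean to the posterior mean:*
$$\big\|\mathbb E_{\mu_t}\Omega-(1-\alpha_t)\mathbb E_{\pi_0}\Omega-\alpha_t\mathbb E_{\pi_1}\Omega\big\|_*=o\big(\|\mathbb E_{\pi_1}\Omega-\mathbb E_{\pi_0}\Omega\|_*\big).$$

*(c) The distance from the posterior is*
$$\mathrm{TV}(\mu_t,\pi_1)=2\Phi\Big(\frac{1-\alpha_t}{\kappa}\sqrt{\frac{qd^2}{8n}}\Big)-1+o(1).$$

**Remark 2.** Part (c) with $t=1$ shows that the threshold in Theorem 3 is sharp. Within the range (C2), $\mathcal E\to0$ uniformly over priors if and only if $qd^2/n\to0$. With $t=\infty$ it shows that the stationary law and the posterior become singular when $qd^2/n\to\infty$.

Our last result concerns $d\gg n$, the setting for which the method was designed. Put $s_{jh}=n\sigma_{jh}^2/\delta_j^2$.

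* **(C4)** Under the prior, $\sum_{j,h}s_{jh}^2=O_P(dq)$ and $dq\big/\sum_{j,h}\{s_{jh}/(1+s_{jh})\}=O_P(1)$.

**Theorem 5.** *Assume (C4), $n\ge2q+2$ and $d/n\to\infty$. In the averaged experiment,*
$$\mathbb E\|Y\Lambda\|_F^2\le nq,\qquad\text{whereas}\qquad dq/\|Y\Lambda'\|_F^2=O_P(1).$$
*Hence $\mathcal E\to1$, and every stationary law is at total variation distance at least $1/2-o_P(1)$ from the posterior.*

The term $\|Y\Lambda\|_F^2$ is the only place where the loadings meet the data in the likelihood. One iteration inflates it by a factor of order at least $d/n$.

**Remark 3.** Condition (C4) holds under (C1). It also holds under the default priors of CMS when $n$ and $q$ are fixed and $d\to\infty$. With fixed DL hyperparameters, the $\sigma_{jh}^2$ are independent and identically distributed with all moments finite. A draw $G$ from a DP with base measure $G_0$ has $\int x^{-2}dG<\infty$ almost surely whenever $\int\log(1+x^{-2})\,dG_0<\infty$ (Feigin and Tweedie, 1989), which is true for a gamma law. The law of large numbers, given $G$, now yields (C4).

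**Remark 4.** In the averaged experiment, the updated parameters have exactly the prior law; see Lemma 1. The test of Geweke (2004) therefore cannot detect the error if it monitors only functions of the parameters. A data-dependent test quantity, of the kind recommended by Modrák et al. (2022), is needed.

## 3 Discussion

The central computational claim of CMS can be kept: precision factor models have a conjugate Gibbs sampler whose cost per sweep of the loadings is linear in $d$. It requires Step 1\* in place of Step 1. Results about the posterior itself, such as contraction rates, are not affected by this change.

Our description of the original algorithm has limits. Theorem 3 controls one update of the loadings, and errors may accumulate over iterations. Theorem 4 identifies the stationary law only for a ridge prior, known $\Delta$ and weak signals. Theorem 5 does not cover very sparse priors, for which (C4) fails. We have run no experiments and make no claim about how much published graph estimates would change. Rerunning those analyses with Step 1\* would settle that question.

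## Supplementary Materials

### S.1 Preliminaries

**Notations:** Constants $c,C>0$ may change from line to line, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. We put $H=\Lambda'-\Lambda$ and write $\Lambda^{[j]}$ for the state after row $j$ is updated, with $\Lambda^{[0]}=\Lambda$.

Steps 1 and 2 commute with the rescaling
$$(Y,V,\Lambda,\sigma_{jh})\mapsto(Y\Delta^{1/2},V\Delta^{1/2},\Delta^{-1/2}\Lambda,\sigma_{jh}/\delta_j),$$
which fixes $P$, $U$ and $Y\Lambda$. We therefore condition on $\Delta$ and take $\Delta=I$ unless stated otherwise. Then
$$U=ZP^{1/2},\qquad V=Y+ZL^\top,\qquad L=\Lambda P^{-1/2},$$
where $Z$ is standard Gaussian, $\|L\|_2\le1$ and $\|L\|_F\le\|\Lambda\|_F$. The standard Gaussian $d\times q$ matrix used in Step 2 is denoted by $\Xi$.

Besides Pinsker's inequality, we use the following facts.

* **(F1)** If $\gamma$ is Gaussian with precision at least $aI$, then $\mathrm{KL}(\nu\|\gamma)\le(2a)^{-1}\mathbb E_\nu\|\nabla\log(d\nu/d\gamma)\|^2$ and $\mathcal W_2^2(\nu,\gamma)\le2a^{-1}\mathrm{KL}(\nu\|\gamma)$ (Gross, 1975; Talagrand, 1996).
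* **(F2)** The lower triangular part of a $d\times d$ matrix, including the diagonal, satisfies $\|\operatorname{tril}A\|_2\le C\ell\|A\|_2$ (Kwapień and Pełczyński, 1970).
* **(F3)** If $Z$ is standard Gaussian of order $m\times q$ with $m\ge q$, then in each fixed $L^p$ we have $\|Z\|_2=O(\sqrt m)$ and $\|Z^\top Z/m-I\|_2=O(\sqrt{q/m})$ (Vershynin, 2012).

**Lemma 1.** *In the averaged experiment, given $(\Delta,\sigma)$, the triple $(\Lambda^{[j]},U,V)$ has the same law for every $j$. Given also $V$, we have $H_{jh}\sim\mathrm N(0,2/a_{jh})$.*

*Proof.* By (1), the rows of $(U,V)$ are independent with density $f$ given $\Lambda$. Each row update draws from a full conditional of the joint law of $(\Lambda,U,V)$, so it preserves that law. Given $U$, $V$ and the other rows, the old and new values of $\lambda_{jh}$ are independent and have the same normal law, with variance $1/a_{jh}$. ∎

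**Lemma 2.** *Let $x=m+A\xi$ and $\tilde x=\tilde m+\tilde A\xi$, where $\xi$ is standard Gaussian, the matrices are square, and $\tilde A$ is invertible. The total variation distance between their laws is at most $C\|\tilde A^{-1}\|_2(\mathbb E\|x-\tilde x\|^2)^{1/2}$.*

*Proof.* It suffices to take $\tilde A=I$ and $\tilde m=0$, and to assume $\mathbb E\|x-\tilde x\|^2=\|m\|^2+\|A-I\|_F^2\le1/4$. The singular values $s_i$ of $A$ satisfy $\sum(s_i-1)^2\le\|A-I\|_F^2$. Hence
$$2\,\mathrm{KL}=\|m\|^2+\sum(s_i^2-1-2\log s_i)\le C\,\mathbb E\|x-\tilde x\|^2.$$
Apply Pinsker's inequality. ∎

### S.2 Proof of Theorem 2

Let $\varphi(\Lambda)=(1+\|\Lambda\|_F^2)^{-nd/2}\exp(\|Y\Lambda\|_F^2/2)$. For general $\Delta$, Hadamard's inequality gives $|\Omega|\le(1+\|\Lambda\|_F^2)^d\prod_j(1+\delta_j^2)$. The likelihood times $\varphi$ is thus at most
$$\prod_j(1+\delta_j^2)^{n/2}\exp(-\delta_j^2\|y^{(j)}\|^2/2),$$
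which is bounded. So $\varphi(\Lambda)$ has finite posterior mean.

We show that $\mathbb E\varphi(\Lambda')=\infty$ given any $\Delta$. Rescaling changes the polynomial factor in $\varphi$ by a bounded ratio, so we may take $\Delta=I$.

Restrict $\Lambda$ to the ball $\|\Lambda-te_1e_1^\top\|_F\le t^{-3}$ and let $t\to\infty$. Then $P=I+t^2e_1e_1^\top+O(t^{-2})$. With $z$ the first column of $Z$, it follows that $U/t\to ze_1^\top$ and $V\to Y+ze_1^\top$.

Step 2 is linear in $(\Lambda,U,\Xi)$, with coefficients continuous in $(V,\sigma)$. Hence $\Lambda'/t\to\lambda^*e_1^\top$, uniformly over the ball and over compact sets of $(Z,\Xi,\sigma)$. Here $\lambda^*$ is the result of a noiseless sweep from $e_1$ with response $z$ and design $Y+ze_1^\top$.

At $z=-2y^{(1)}$ the first design column is $-y^{(1)}$, and
$$\lambda_1^*=\frac{2\|y^{(1)}\|^2}{\|y^{(1)}\|^2+\sigma_{11}^{-2}}.$$
Taking $\sigma_{11}$ large and the other $\sigma_{j1}$ small makes $\lambda^*$ arbitrarily close to $2e_1$. By continuity and full support, there is a compact set of $(Z,\Xi,\sigma)$ of positive probability on which
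$$\|Y\lambda^*\|^2\ge3\|y^{(1)}\|^2,\qquad\sigma_{11}^{-2}\le\|y^{(1)}\|^2.$$

Put $x=t^2\|y^{(1)}\|^2/2$. On this set, the prior mass of the ball and the likelihood on it are each at least $e^{-x-o(x)}$, while $\varphi(\Lambda')\ge e^{3x-o(x)}$. Therefore $\mathbb E\varphi(\Lambda')\ge e^{x-o(x)}$, and $x$ is arbitrarily large. Steps 3 and 4 do not alter $\Lambda'$. ∎

### S.3 Proof of Theorem 3

Condition on $\sigma$. We may assume $n\ge C_0qd^2$ for a large absolute constant $C_0$. Both the posterior and, by rotation invariance of $Z$, the transition law depend on $Y$ only through $T=Y^\top Y$. It therefore suffices to compare $(\Lambda',T)$ with $(\Lambda,T)$.

Write the QR decomposition $U=OR$, and put $Y^*=O^\top Y$ and $X=RB^\top+Y^*$. Then
$$V^\top U=X^\top R,\qquad V^\top V=X^\top X+T-Y^{*\top}Y^*.$$
Given $\Lambda$, the pair $(Y^*,T)$ is independent of $R$. It is distributed as the first $q$ rows and the scatter matrix of a sample of size $n$.

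The exact sampler preserves the law of $(\Lambda,T)$. It differs from the above in three ways:

1. The term $-Y^{*\top}Y^*$ is absent.
2. The matrix $R^\top R$ has $n+q$ degrees of freedom instead of $n$.
3. The matrix $Y^*$ is independent of $T$ given $\Lambda$.

We make these changes in order and bound the KL divergence of each by $Cqd^2/n$. Pinsker's inequality and the triangle inequality then finish the proof.

**The first change:** This multiplies each row conditional by $\exp(-\|Y^*\Lambda\|_F^2/2)$. By the chain rule and (F1), the divergence is at most
$$\frac12\sum_j\mathbb E\,\frac{\|y^{*(j)}\|^2\,\|Y^*\Lambda^{[j]}\|_2^2}{\|v^{(j)}\|^2},$$
with the expectation taken under the original algorithm. Moreover,
$$\|Y^*\Lambda^{[j]}\|_2\le\|Y^*\Lambda\|_2+\|Y^*\|_2\|H\|_F.$$

We have $\Omega^{-1}\preceq I$ and $\Lambda^\top\Omega^{-1}\Lambda=I-P^{-1}\preceq I$. By (F3), the $L^4$ norms of $\|y^{*(j)}\|^2$, $\|Y^*\Lambda\|_2^2$ and $\|Y^*\|_2^2$ are $O(q)$, $O(q)$ and $O(d)$. Since $\|v^{(j)}\|^2\sim\chi_n^2$, the $L^4$ norm of $\|v^{(j)}\|^{-2}$ is $O(1/n)$. By Lemma 1, that of $\|H\|_F^2$ is $O(dq/n)$. Hölder's inequality gives the bound
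$$C\,\frac{dq}n\Big(q+\frac{d^2q}n\Big)\le C\,\frac{qd^2}n.$$

**The second change:** Let $\psi'$ be the trigamma function. The Wishart laws form an exponential family in their degrees of freedom $\nu$. For $\nu\ge n$, the Fisher information is $\frac14\sum_{h\le q}\psi'\{(\nu+1-h)/2\}\le Cq/n$. The divergence is thus at most $Cq^3/n$.

**The third change:** The divergence is the mutual information of $Y^*$ and $T$ given $\Lambda$. This equals $\mathsf h(n)-\mathsf h(n-q)$, where $\mathsf h(\nu)$ is the entropy of $\mathrm{Wishart}_d(\nu,\Omega^{-1})$. Differentiating the entropy formula and using $\psi'(x)\ge1/x$ gives
$$\mathsf h'(\nu)=\frac d2-\frac{\nu-d-1}4\sum_{j=1}^d\psi'\Big(\frac{\nu+1-j}2\Big)\le\frac{d(d+1)}{2\nu}.$$
The divergence is at most $qd(d+1)/\{2(n-q)\}$. ∎

### S.4 Proof of Theorem 4

Constants may now depend on $\kappa$ and on the bound in (C3). Put
$$k=1+\kappa,\qquad\epsilon=\sqrt{d/n},\qquad b=\sqrt{dq/n},\qquad\tau=\ell^3b^2+\ell\sqrt{q/n}.$$
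By (C2), $\epsilon=o(\ell^{-3})$ and $\tau=o(\epsilon)$.

For a random variable, $x\lesssim a$ means that its $L^p$ norm is $O(a)$ for every fixed $p$. For two laws, $\nu\approx\nu'$ means
$$\mathcal W_2(\nu,\nu')=O(\tau b)\quad\text{and}\quad\mathrm{TV}(\nu,\nu')=O(\tau b\sqrt n).$$
For $\beta\in[0,1]$, let $\gamma_\beta$ be the law of a $d\times q$ matrix with independent $\mathrm N_d\{0,(\kappa I+\beta W)^{-1}/n\}$ columns.

**Lemma 3.** *Under $\pi_\beta$ we have $\|\Lambda\|_F\lesssim b$. Moreover $\pi_\beta\approx\gamma_\beta$.*

*Proof.* The density $d\pi_\beta/d\gamma_\beta$ is proportional to $\exp\{-n\beta(\|\Lambda\|_F^2-\log|P|)/2\}$. Its logarithm has gradient $-n\beta LL^\top\Lambda$. Thus $\langle\Lambda,-\nabla\log\pi_\beta\rangle\ge n\kappa\|\Lambda\|_F^2/2$ for large $n$. Integration by parts gives
$$(n\kappa/2)\,\mathbb E\|\Lambda\|_F^{p+2}\le(dq+p)\,\mathbb E\|\Lambda\|_F^p,$$
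which proves the moment bound by induction. By (F1), $\mathrm{KL}(\pi_\beta\|\gamma_\beta)\le Cn\,\mathbb E\|\Lambda\|_F^6=O(nb^6)$. Both distance bounds follow. ∎

We next write the sweep in matrix form. Let
$$G=Y^\top Z/n,\quad J=Z^\top Z/n-I,\quad A=\kappa I+V^\top V/n,\quad M=\operatorname{tril}A,\quad D=\operatorname{diag}A.$$
Step 2 is $MH=V^\top U/n-A\Lambda+n^{-1/2}D^{1/2}\Xi$. Here
$$A=kI+W+A_1,\qquad A_1=GL^\top+LG^\top+L(I+J)L^\top,$$
and $V^\top U/n=\Lambda+(G+LJ)P^{1/2}$. Using $L^\top\Lambda=P^{1/2}-P^{-1/2}$, we obtain
$$\begin{aligned}MH&=-(\kappa I+LL^\top)\Lambda+\mathcal R,\\ \mathcal R&=-W\Lambda-LG^\top\Lambda+(G+LJ)P^{-1/2}+n^{-1/2}D^{1/2}\Xi.\end{aligned}\tag{S.1}$$
The columns of $G$ are independent $\mathrm N_d\{0,(I+W)/n\}$. Hence $\|G\|_2\lesssim\epsilon$ and $\|G\|_F\lesssim b$. Also $\|J\|_2\lesssim\sqrt{q/n}$.

**Lemma 4.** *For large $n$ there is a unique stationary law. Under $\mu_t$ we have $\|\Lambda\|_F\lesssim\ell b$, uniformly in $0\le t\le\infty$.*

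*Proof.* Let $F(\Lambda)=k\|\Lambda\|_F^2-\log|P|$, so that $\kappa\|\Lambda\|_F^2\le F(\Lambda)\le k\|\Lambda\|_F^2$. Let $P'=I+\Lambda'^\top\Lambda'$. Completing the square in $B$, as in Christensen et al. (2008), gives
$$P'^{-1}\preceq(I-B^\top\Lambda')(I-B^\top\Lambda')^\top+B^\top B.$$
Combine this with $\log|P|-\log|P'|\le\operatorname{tr}(PP'^{-1})-q$ and $I-B^\top\Lambda'=P^{-1}-B^\top H$. The result is $\log|P|-\log|P'|\le-2\langle B,H\rangle+\|L^\top H\|_F^2$. Since $B=\Lambda-LL^\top\Lambda$,
$$F(\Lambda')-F(\Lambda)\le2\langle(\kappa I+LL^\top)\Lambda,H\rangle+\langle H,(kI+LL^\top)H\rangle.$$

Put $\eta=\|W\|_2+2\|G\|_2+\|J\|_2$, so that $\|A-kI-LL^\top\|_2\le\eta$. Substitute (S.1), and use $M+M^\top=A+D$ and $D\succeq\kappa I$. This gives
$$F(\Lambda')-F(\Lambda)\le(\eta-\kappa)\|H\|_F^2+2\langle\mathcal R,H\rangle\le(\eta-\kappa/2)\|H\|_F^2+C\|\mathcal R\|_F^2.$$

We have $\|M^{-1}\|_2\le1/\kappa$, because $M+M^\top\succeq2\kappa I$. By (F2), $\|M\|_2\le C\ell(1+\eta)$. So (S.1) yields
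$$c\ell^{-2}(1-2\eta)\|\Lambda\|_F^2-C\|\mathcal R\|_F^2\le\|H\|_F^2\le C(\|\Lambda\|_F^2+\|\mathcal R\|_F^2).$$
Finally, $\|\mathcal R\|_F\le\eta\|\Lambda\|_F+\zeta$, where $\zeta=\|G\|_F+\{(k+1+\eta)/n\}^{1/2}\|\Xi\|_F$. Together these bounds give
$$F(\Lambda')\le\{1-c\ell^{-2}+C\eta(1+\eta)^2\}F(\Lambda)+C(1+\eta)\zeta^2.$$

The pair $(\eta,\zeta)$ is independent of $\Lambda$, with $\eta\lesssim\epsilon=o(\ell^{-2})$ and $\zeta\lesssim b$. For fixed $p$ and large $n$, therefore,
$$\|F(\Lambda')\|_{L^p}\le(1-c\ell^{-2}/2)\|F(\Lambda)\|_{L^p}+C_pb^2.$$
With Lemma 3, this proves the bound for finite $t$.

The transition kernel is Feller, so a weak limit of averages of the $\mu_t$ is stationary. It obeys the same moment bound by Fatou's lemma. It is the only stationary law because the transition density is everywhere positive. ∎

**Lemma 5.** *For $1\le t\le\infty$ we have $\mu_t\approx\gamma_{\alpha_t}$.*

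*Proof.* Put
$$Q=\kappa I+W,\qquad M_0=\operatorname{tril}(kI+W),\qquad D_0=\operatorname{diag}M_0,\qquad K=I-M_0^{-1}Q.$$
By (F2), both $K$ and $M_0^{-1}$ equal $I/k+O(\ell\epsilon)$ in spectral norm. Equation (S.1) becomes
$$\Lambda'=K\Lambda+M_0^{-1}(G+n^{-1/2}D_0^{1/2}\Xi+e),\tag{S.2}$$
where
$$e=-\operatorname{tril}(A_1)H-LL^\top\Lambda-LG^\top\Lambda+G(P^{-1/2}-I)+n^{-1/2}(D^{1/2}-D_0^{1/2})\Xi+LJP^{-1/2}.$$

By Lemma 4, $\|\Lambda\|_F$ and $\|H\|_F$ are $\lesssim\ell b$. It follows that $\|A_1\|_F$, $\|P^{-1/2}-I\|_2$ and $\|D^{1/2}-D_0^{1/2}\|_2$ are $\lesssim\ell^2b^2$. The first five terms of $e$ are therefore $\lesssim\ell^3b^3$ in Frobenius norm, and the last is $\lesssim\ell b\sqrt{q/n}$. Thus $\|e\|_F\lesssim\tau b$.

Let $\tilde\Lambda_t$ follow (S.2) with $e=0$, driven by the same $Z$ and $\Xi$. For finite $t$, start the two chains from an optimal coupling of $\pi_1$ and $\gamma_1$. Since $\|K\|_2$ is bounded away from one, their $L^2$ distance stays $O(\tau b)$. For $t=\infty$, start both chains from their stationary laws and run them until the initial difference has decayed to the same order.

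Conditionally on the previous states and on $Z$, both new states are affine in $\Xi$. Lemma 2 applies with $\|\tilde A^{-1}\|_2=O(\sqrt n)$. Hence $\mu_t\approx\operatorname{Law}(\tilde\Lambda_t)$.

The columns of $\tilde\Lambda_t$ are independent $\mathrm N_d(0,\Gamma_t/n)$, with $\Gamma_0=Q^{-1}$ and
$$\Gamma_{t+1}=K\Gamma_tK^\top+M_0^{-1}(I+W+D_0)M_0^{-\top}.$$
Because $M_0+M_0^\top-Q=I+D_0$, we also have
$$Q^{-1}=KQ^{-1}K^\top+M_0^{-1}(I+D_0)M_0^{-\top}.$$
Subtracting and iterating gives, in spectral norm,
$$\Gamma_t=Q^{-1}+\sum_{0\le i<t}K^iM_0^{-1}WM_0^{-\top}(K^i)^\top=\frac I\kappa-\frac W{\kappa^2}+\frac{1-k^{-2t}}{k^2-1}W+O(\ell\epsilon^2).$$
The coefficient of $W$ is $-\alpha_t/\kappa^2$. Thus $\Gamma_t=(\kappa I+\alpha_tW)^{-1}+O(\tau)$. The square roots of these two matrices also differ by $O(\tau)$. Coupling through a common standard Gaussian matrix and applying Lemma 2 gives $\operatorname{Law}(\tilde\Lambda_t)\approx\gamma_{\alpha_t}$. ∎

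*Proof of Theorem 4.* Write $\beta=\alpha_t<1$ and $g_n=qd^2/n=n\epsilon^2b^2$. Let $w_1,\dots,w_d$ be the eigenvalues of $W$. We use Lemmas 3 and 5 to pass to the laws $\gamma_\beta$ and $\gamma_1$.

**Part (a):** Their covariance matrices commute, so
$$\mathcal W_2^2(\gamma_\beta,\gamma_1)=\frac qn\sum_i\{(\kappa+\beta w_i)^{-1/2}-(\kappa+w_i)^{-1/2}\}^2\asymp\epsilon^2b^2.$$
The approximation errors are $O(\tau b)=o(\epsilon b)$.

**Part (b):** We have $\|\Lambda\Lambda^\top-\tilde\Lambda\tilde\Lambda^\top\|_*\le\|\Lambda-\tilde\Lambda\|_F(\|\Lambda\|_F+\|\tilde\Lambda\|_F)$. Each approximation therefore changes $\mathbb E\Omega$ by $O(\tau b^2)$ in nuclear norm. For $\alpha\in[0,1]$, in the same norm,
$$\mathbb E_{\gamma_\alpha}\Omega=\mathbb E_{\pi_0}\Omega-\frac{\alpha q}{n\kappa^2}W+O(\epsilon^2b^2).$$
Since $\|W\|_*\ge\|W\|_F^2/\|W\|_2\ge cd\epsilon$, the matrix $qW/n$ has nuclear norm at least $c\epsilon b^2$. This dominates both errors.

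**Part (c):** By passing to subsequences, assume $g_n\to g\in[0,\infty]$.

If $g<\infty$, the total variation errors are $O(\tau b\sqrt n)=o(1)$. Under $\gamma_1$,
$$\log\frac{d\gamma_\beta}{d\gamma_1}=\frac12\sum_{i,h}\{\log(1+x_i)-x_i\xi_{ih}^2\},\qquad x_i=-\frac{(1-\beta)w_i}{\kappa+w_i},$$
with independent standard normal $\xi_{ih}$. Here $\max_i|x_i|\to0$ and $(q/2)\sum_ix_i^2\to v=(1-\beta)^2g/(2\kappa^2)$. The log ratio thus converges in law to $\mathrm N(-v/2,v)$. Consequently
$$\mathrm{TV}(\gamma_\beta,\gamma_1)=\mathbb E_{\gamma_1}(1-d\gamma_\beta/d\gamma_1)_+\to2\Phi(\sqrt v/2)-1.$$

If $g=\infty$, consider the statistic $n\operatorname{tr}(\Lambda^\top W\Lambda)$. Its variances under $\gamma_\beta$ and $\gamma_1$ are $O(g_n)$. Its means differ by
$$q(1-\beta)\sum_i\frac{w_i^2}{(\kappa+\beta w_i)(\kappa+w_i)}\asymp g_n.$$
Under the Wasserstein couplings, it changes by $O(n\epsilon\tau b^2)=o(g_n)$ in $L^1$. The inequalities of Chebyshev and Markov now give $\mathrm{TV}(\mu_t,\pi_1)\to1$. ∎

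### S.5 Proof of Theorem 5

First, $\mathbb E(\|Y\Lambda\|_F^2\mid\Lambda)=n\operatorname{tr}(I-P^{-1})\le nq$.

Condition on $(\Delta,\sigma)$. After rescaling, the prior variance of $\lambda_{jh}$ is $s_{jh}/n$. By Lemma 1, $\Lambda'$ has the prior law and $E'=U-V\Lambda'$ is standard Gaussian. Also $Y\Lambda'+E'=U(I-B^\top\Lambda')$. With $U^+=(U^\top U)^{-1}U^\top$, this gives
$$\operatorname{tr}\{PU^+(Y\Lambda'+E')\}=\operatorname{tr}(P-\Lambda^\top\Lambda')=q+\tfrac12\big(\|\Lambda\|_F^2-\|\Lambda'\|_F^2+\|H\|_F^2\big).\tag{S.3}$$

The variables $\|\Lambda\|_F^2$ and $\|\Lambda'\|_F^2$ have equal means and variances $2\sum s_{jh}^2/n^2$. By (C4), their difference is $O_P(\sqrt{dq}/n)=o_P(dq/n)$.

Put $m_{jh}=s_{jh}/(1+s_{jh})$ and $m=\sum m_{jh}$. Then $a_{jh}m_{jh}/n\le1+\|v^{(j)}\|^2/n$. Lemma 1 therefore gives $\mathbb E(nH_{jh}^2/m_{jh})^{-1/4}\le C$. Jensen's inequality with weights $m_{jh}/m$ yields
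$$\mathbb E(n\|H\|_F^2/m)^{-1/4}\le C.$$
By (C4), the right side of (S.3) is thus at least of order $dq/n$ in probability.

The inverse Wishart mean gives $\mathbb E(\|PU^+\|_F^2\mid\Lambda)=\operatorname{tr}P/(n-q-1)$. Since $\sum s_{jh}=O_P(dq)$ by (C4), we get $\|PU^+\|_F^2=O_P(dq/n^2)$.

The Cauchy–Schwarz inequality in (S.3) now shows that $dq/\|Y\Lambda'+E'\|_F^2=O_P(1)$. Because $\|E'\|_F^2=O_P(nq)=o_P(dq)$, it follows that $dq/\|Y\Lambda'\|_F^2=O_P(1)$.

The event $\{\|Y\Lambda\|_F^2>q\sqrt{nd}\}$ therefore has probability tending to zero before the update and to one after it. So $\mathcal E\to1$.

Finally, let $\Pi$ be the posterior, $\mathcal K$ the full transition kernel, and $\mu$ any stationary law. Then
$$1-o_P(1)\le\mathrm{TV}(\Pi\mathcal K,\Pi)\le\mathrm{TV}(\Pi\mathcal K,\mu\mathcal K)+\mathrm{TV}(\mu,\Pi)\le2\,\mathrm{TV}(\mu,\Pi).\qquad∎$$
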